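# Worst-Case Simulation Analysis from Input Data: Minimax Rates and Empirical Likelihood beyond Vanishing Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input data is needed to estimate the worst-case performance of a simulation model over a divergence ball of radius $\eta$ around its unknown input distributions. The model is any bounded function of $T$ variates from a fixed number of inputs, and likelihood ratios are confined to a fixed interval $[a,b]$. With $n$ observations per input, the minimax error has order $\sqrt{T(1+T\eta)/n}$ if $a>0$ and $(1+T\eta)\sqrt{T/n}$ if $a=0$, truncated at one. The upper bounds hold at every radius and in every input dimension, and are attained by globally optimizing probability weights on the data. The lower bounds hold for radii below a constant, with a Lipschitz divergence generator when $a=0$. For a fixed model and radius with a unique, regular worst case, we also show that empirical likelihood with one degree of freedom gives an asymptotically exact confidence interval for the worst-case value.

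## 1. Introduction

A simulation model is usually driven by distributions estimated from past data, and then used to judge a system whose inputs may differ from the past. A common response is to report the worst performance over a divergence ball around the estimated inputs. With empirical input distributions, this means optimizing a nonconvex polynomial in one probability weight per observation. The optimizer can fit the noise in the data, and the simulation logic can amplify that fit over a long run.

Lam and Qian (2017) analyze this program when its radius has order $1/n$ and the run length is fixed. The objective is then uniformly close to a linear function, and the optimal values form an empirical likelihood (EL) interval for the nominal performance. Such a radius covers sampling error but no real change in the inputs. At larger radii a single linearization no longer describes the objective. The statistical question is then whether the optimal value is close to the true worst case.

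We answer this question jointly in the data size $n$, the run length $T$ and the radius $\eta$. For bounded outputs and likelihood ratios in $[a,b]$, the number of observations per input needed for a small error $\varepsilon$ has order

$$
\frac{T(1+T\eta)}{\varepsilon^2}\quad\text{if }a>0,\qquad\qquad \frac{T(1+T\eta)^2}{\varepsilon^2}\quad\text{if }a=0 .
$$

Sufficiency holds for all $\eta$. Necessity holds against every estimator, for $\eta$ below a constant and, when $a=0$, for Lipschitz divergence generators.

Thus worst-case analysis needs no more data, in order, than nominal analysis up to radius $1/T$, which can be far beyond the EL radius. At a fixed radius the requirement grows from $T$ to $T^2$. It grows to $T^3$ if the worst case may remove part of the input support altogether. The input dimension and the smoothness of the model play no role.

We also extend the EL guarantee of Lam and Qian to a fixed positive radius. If the worst case is unique and regular, varying the center of the ball over their EL set gives an asymptotically exact interval for the worst-case value.

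These are statistical results. They concern exact optimal values, and we make no claim about the cost of computing them.

Section 2 reviews related work. Section 3 states the procedures and guarantees, and Section 4 develops the theory. Section 5 concludes. All proofs are in the Appendix.

## 2. Related Literature

Three lines of work are relevant. The first is worst-case analysis in simulation. Glasserman and Xu (2014) and Lam (2016) study divergence balls around a known baseline. Ghosh and Lam (2019) optimize weights on sampled support points. They show that the sampled program reaches the performance of a given strictly feasible distribution up to $O_p(n^{-1/2})$. For a ball around a sampled baseline, that statement does not bound how far the program can overshoot, which is the main difficulty here.

The second is the statistics of distributionally robust optimization. Lam and Qian (2017) and Duchi, Glynn and Namkoong (2021) connect radii of order $1/n$ with EL (Owen 2001). Duchi and Namkoong (2021) obtain rates and limit theorems at fixed radii for objectives linear in the distribution, corresponding to $T=1$. Their lower bounds show that the root-$n$ rate can fail with unbounded likelihood ratios, which motivates our cap $b$.

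The third is the sampling of dense constraint satisfaction problems. Alon et al. (2003) and Jain, Koehler and Mossel (2018) control sampled programs through duality, the latter with bounded multipliers. We use both ideas. The root-$n$ rate was recently obtained for Max-Cut by Bender and Krauthgamer (2026) and He (2026), and for fixed arity and alphabet by Bei and Wu (2026). Our rate at fixed $T$ and $\eta$ is a counterpart of those results, and we do not claim that phenomenon as new. Our contributions are the sharp joint dependence on run length and radius under a divergence constraint, its change at $a=0$, and the EL theorem.

The conditioning argument in Section 4.2 adapts correlation rounding (Raghavendra and Tan 2012) and information-theoretic de Finetti theorems (Brandão and Harrow 2017; Berta, Gavalakis and Kontoyiannis 2024).

## 3. Optimization-based Estimation of the Worst Case

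### 3.1. Problem Setting

There are $m$ independent inputs with unknown distributions $P=(P_1,\dots,P_m)$ on standard Borel spaces. A run uses $T_i\ge1$ variates from input $i$. We call the $T=\sum_iT_i$ positions in a run *slots*. For a tuple $Q$ of distributions, put

$$Q^T=\textstyle\bigotimes_iQ_i^{\otimes T_i},\qquad Z(Q)=\int h\,dQ^T .$$

We observe independent i.i.d. samples $X_{i1},\dots,X_{in_i}\sim P_i$, with empirical distributions $\hat P$, and set $n=\min_in_i$. For tuples of measures and functions we write $Qf=\sum_i\int f_i\,dQ_i$ and $\|f\|_Q^2=Q(f^2)$.

**Assumption 1.** The function $h$ is measurable, with values in $[0,1]$.

**Assumption 2.** We have $0\le a<1<b<\infty$. The function $\phi$ is convex and continuous on $[a,b]$, and $c_1(\ell-1)^2\le\phi(\ell)\le c_2(\ell-1)^2$ for some $c_1,c_2>0$.

Given positive weights $\omega_i$ summing to one and $\eta>0$, define

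$$\mathcal U_\eta(P)=\Big\{(L_iP_i)_{i\le m}:\ a\le L_i\le b,\ \ P_iL_i=1,\ \ \sum_i\omega_iP_i\phi(L_i)\le\eta\Big\}.$$

The target is

$$V=V_\eta(P)=\max_{Q\in\mathcal U_\eta(P)}Z(Q).$$

Minima are covered by replacing $h$ with $1-h$. Unless stated otherwise, the constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$, $\min_i\omega_i$, $a$, $b$ and $\phi$.

### 3.2. Main Procedures

Call an array $L=(L_{ij})$ *feasible* if it satisfies the constraints of $\mathcal U_\eta(\hat P)$. It puts weight $L_{ij}/n_i$ on $X_{ij}$.

**Algorithm 1 (plug-in).** Output $\hat V=V_\eta(\hat P)$.

Algorithm 1 may use an observation twice in one run. The next procedure avoids such ties.

**Algorithm 2 (tie-free).** Let $\mu=n/(4b)$. For an array $L$ with entries in $[0,b]$, generate a run as follows.

1. Mark each observation independently, with probability $\pi_{ij}=\mu L_{ij}/n_i$.
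2. For each $i$, draw $T_i$ marked observations uniformly without replacement, and evaluate $h$. Return $0$ if some sample has too few marks.

Let $\tilde Z(L)$ be the expected output given the data. Output $\tilde V=\max\{\tilde Z(L):L\text{ feasible}\}$.

**Algorithm 3 (confidence interval).** Let $\mathcal V_\alpha$ consist of the tuples $v$ of probability weights on the samples with $-2\sum_{i,j}\log(n_iv_{ij})\le\chi^2_{1,1-\alpha}$. Output

$$\mathscr L=\inf_{v\in\mathcal V_\alpha}V_\eta(v),\qquad \mathscr U=\sup_{v\in\mathcal V_\alpha}V_\eta(v).$$

Setting $\eta=0$ in Algorithm 3 recovers the nonlinear pair of programs in Lam and Qian (2017).

### 3.3. Statistical Guarantees

Put $d=1+T\eta$ and

$$\Delta=\begin{cases}\sqrt{Td/n},&a>0,\\ d\sqrt{T/n},&a=0.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $P$, all sample sizes and run lengths, and all $\eta>0$,*

$$\mathbb E|\tilde V-V|\le C\Delta,\qquad \mathbb E|\hat V-V|\le C(\Delta+T^2/n).$$

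**Theorem 2.** *Suppose Assumption 2 holds, with $\phi$ Lipschitz if $a=0$. There are $c,\eta_0>0$ with the following property. For all $n_1=\dots=n_m=n$, all run lengths and all $\eta\in(0,\eta_0]$, there is a model $h$ on finite input spaces, satisfying Assumption 1, such that*

$$\inf_{\check V}\sup_P\mathbb E_P|\check V-V_\eta(P)|\ge c\min\{1,\Delta\}.$$

*The infimum is over all estimators, which may use full knowledge of $h$.*

Under the conditions of Theorem 2, Algorithm 2 is therefore minimax optimal up to a constant. So is Algorithm 1 whenever $T^2\le n\eta$.

The interval requires a regular worst case.

**Assumption 3.** The function $\phi$ is twice continuously differentiable on $(a,b)$, with $\phi''>0$. The maximizer $Q^*=L^*P$ defining $V$ is unique, and the divergence constraint is active at it. Each set $\{a<L_i^*<b\}$ has positive $P_i$-probability, and for some $i$ the function $L_i^*$ is not almost surely constant on this set.

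Let $G^*$ be the influence function of $Z$ at $Q^*$, centered under $P$. Let $\lambda^*$ and $\kappa_i^*$ be the multipliers of the divergence and normalization constraints. Section EC.5 shows that they are unique. Define

$$\Psi_i^*(x)=\max_{a\le\ell\le b}\big\{\ell\,(G_i^*(x)-\kappa_i^*)-\lambda^*\omega_i\phi(\ell)\big\},\qquad \sigma_n^2=\sum_i\frac{\operatorname{Var}_{P_i}(\Psi_i^*)}{n_i}.$$

**Theorem 3.** *Fix $h$, $P$, the run lengths, the $\omega_i$ and $\eta>0$. Suppose Assumptions 1–3 hold and $\sigma_n>0$. As $n\to\infty$ with $\max_in_i/n$ bounded, $(\hat V-V)/\sigma_n\Rightarrow\mathcal N(0,1)$ and*

$$\mathscr L=\hat V-z_{1-\alpha/2}\sigma_n+o_p(n^{-1/2}),\qquad \mathscr U=\hat V+z_{1-\alpha/2}\sigma_n+o_p(n^{-1/2}).$$

*In particular, $\mathbb P(\mathscr L\le V\le\mathscr U)\to1-\alpha$.*

Theorem 3 needs neither concavity of $Z$ nor a second-order growth condition at $Q^*$.

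## 4. Theory on Statistical Guarantees

We make three reductions. We take $h$ symmetric within the slots of each input, which changes neither $Z$ nor $\tilde Z$. We take $\eta\le\max\phi$, since larger radii give the same set. Finally, we assume $Td\le cn$ for a small constant $c$, since Theorem 1 is otherwise trivial. In particular, $\mu\ge16T$.

### 4.1. Tie-Free Sampling

The first result compares the two objectives and bounds the sensitivity of $\tilde Z$.

**Proposition 1.** *(i) If $0\le L\le b$ and $\hat P_iL_i=1$ for all $i$, then $|\tilde Z(L)-Z(L\hat P)|\lesssim T^2/n$.*

*(ii) Let $L$ and $L'$ have entries in $[a,b]$, and sample means at least $1/2$ for each input. If $\|L-1\|_{\hat P}^2$ and $\|L'-1\|_{\hat P}^2$ are at most $s$, then*

$$|\tilde Z(L)-\tilde Z(L')|\lesssim\big(\sqrt T+T\sqrt s\,\mathbf 1\{a=0\}\big)\|L-L'\|_{\hat P}.$$

Evaluating the population optimizer on the data and restoring feasibility gives one half of Theorem 1.

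**Proposition 2.** $\mathbb E(V-\tilde V)_+\lesssim\Delta$.

### 4.2. Separating the Weights from the Data

The other half requires turning optimized weights into population distributions. Let $L$ depend arbitrarily on the data, with $0\le L\le b$, $\hat P_iL_i=1$ and $\|L-1\|_{\hat P}^2\lesssim\eta$. Put $w=L\hat P$.

Independently label each observation *first* with probability $\pi_{ij}$, *second* with probability $\pi_{ij}$, and otherwise leave it unlabeled. Let $E$ be the event that all $2m$ label counts are at least $\mu/2$. Chebyshev's inequality gives $\mathbb P(E^c\mid\text{data})\lesssim1/n$. On $E$, let $\tilde Q$ be the tuple of empirical distributions of the second-labeled observations.

**Proposition 3.** *There are a $\sigma$-field $\mathcal F$ containing $E$ and an $\mathcal F$-measurable law $\Gamma$ of a run with the following properties. On $E$, the slot marginals of $\Gamma$ are given by $q=\mathbb E[\tilde Q\mid\mathcal F]$. Moreover,*

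$$\mathbb E[\mathbf 1_E\,\mathrm{KL}(\Gamma\|q^T)]\lesssim T^2\eta/n,\qquad \mathbb E[\mathbf 1_E\,\mathrm{KL}(q^T\|P^T)]\lesssim T\eta,$$

*and $|\mathbb E\tilde Z(L)-\mathbb E[\mathbf 1_E\Gamma h]|\lesssim1/n$.*

By Pinsker's inequality, $q$ performs almost as well as $w$ on average. It need not belong to $\mathcal U_\eta(P)$, and the next two subsections address this.

### 4.3. An Exact Linearization

Let $\mathrm{KL}(q^T\|P^T)<\infty$ and $Q\in\mathcal U_\eta(P)$. Define $G_{q,Q}$ by centering, under $P_i$, each function

$$x\mapsto T_i\int_0^1\mathbb E_{(1-s)q+sQ}\big[h\text{ with the first slot of input }i\text{ set to }x\big]\,ds .$$

Differentiating along the segment gives $Z(q)-Z(Q)=(q-Q)G_{q,Q}$. Let $\mathcal G$ be the set of all these functions, and put $S_P(G)=\max_{Q\in\mathcal U_\eta(P)}QG$. Note that $G^*=G_{Q^*,Q^*}$.

**Proposition 4.** *For each such $q$ there is $Q\in\mathcal U_\eta(P)$ for which $G=G_{q,Q}$ satisfies*

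$$Z(q)-Z(Q)=qG-S_P(G).$$

It therefore suffices to control linear worst-case problems uniformly over $\mathcal G$. Call a random tuple $\xi$ of finitely supported signed measures *regular* if, for some constant $C_1$ and every $i$,

$$\mathbb E\exp(t|\xi_ig|)\le2\exp(C_1t^2P_ig^2/n)\quad\text{whenever } t\ge0,\ t\|g\|_\infty\le n/C_1. \tag{1}$$

Constant multiples of regular tuples are regular.

**Proposition 5.** *Let $\theta=\min(a,1/2)$ if $a>0$, and $\theta=1/(2+T\eta)$ if $a=0$. Then $\|G\|_P\lesssim B:=\sqrt{T/\theta}$ on $\mathcal G$. There is a function $\Pi\ge0$ on $\mathcal G$ such that*

$$\Pi(G_{q,Q})\lesssim\frac\Delta d\big(\mathrm{KL}(q^T\|P^T)+T\eta\big),\qquad \mathbb E\sup_{G\in\mathcal G}\{\xi G-\Pi(G)\}\lesssim\Delta$$

*for every regular $\xi$. The last constant, and the required smallness of $Td/n$, may depend on $C_1$.*

This is where the two rates separate. When $a>0$, every feasible distribution draws a fixed fraction of its variates from $P$, and these variates smooth the influence function. When $a=0$, the argument can use only a fraction of order $1/d$.

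### 4.4. Duality

Let $\psi(y,\lambda)=\max_{a\le\ell\le b}\{\ell y-\lambda\phi(\ell)\}$. For $z=(\lambda,\kappa)\in[0,\infty)\times\mathbb R^m$ and a baseline $R$, put

$$\Psi_{G,z}=\big(\psi(G_i-\kappa_i,\lambda\omega_i)\big)_{i\le m},\qquad D_R(G,z)=\lambda\eta+\sum_i\kappa_i+R\,\Psi_{G,z}.$$

Weak duality states that $QG\le D_R(G,z)$ for all $Q\in\mathcal U_\eta(R)$.

**Proposition 6.** *For $G\in\mathcal G$ we have $S_P(G)=\min_zD_P(G,z)$, and all minimizers lie in the box*

$$\mathcal Z=\{0\le\lambda\le CB/\sqrt\eta,\ \ |\kappa_i|\le CB\}.$$

*With $S_R(G)=\min_{z\in\mathcal Z}D_R(G,z)$,*

$$\mathbb E\sup_{G\in\mathcal G}\{S_{\hat P}(G)-S_P(G)-\Pi(G)\}\lesssim\Delta .$$

### 4.5. Expansion at a Fixed Radius

For a fixed model, the same construction identifies the leading error term.

**Proposition 7.** *Under the conditions of Theorem 3,*

$$\mathbb E\sup_{v\in\mathcal V_\alpha}\big|V_\eta(v)-V-(v-P)\Psi^*\big|=o(n^{-1/2}).$$

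This reduces Algorithm 3 to EL for a sum of means.

## 5. Conclusion

For bounded outputs and likelihood ratios, the statistical cost of optimizing input weights is governed by $T\eta$, the divergence accumulated over one run. It does not depend on the input dimension. Two questions remain open here: the corresponding rates without a cap on the likelihood ratio, and the simulation effort needed to attain them.

## Appendix: Proofs of Statements

We use three standard results.

* **Entropy inequality.** For probability measures $\nu,R$ and $t>0$, we have $\nu f\le t^{-1}\{\mathrm{KL}(\nu\|R)+\log Re^{tf}\}$.
* **Sudakov–Fernique inequality** (see Chatterjee 2005). If two finite Gaussian families have equal means, and the first has smaller increment variances, then the first has the smaller expected maximum.
* **Fan's inequality** (Fan 1972). Let $K$ be a compact convex subset of a Hausdorff topological vector space. If $f(x,y)$ is continuous in $x$, concave in $y$ and zero on the diagonal, then $\sup_{y\in K}f(x,y)\le0$ for some $x\in K$.

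The map $(q,Q)\mapsto G_{q,Q}$ is Lipschitz from total variation to the supremum norm, so $\mathcal G$ is separable. All suprema below can therefore be taken over countable subfamilies. Optimizers are chosen measurably.

### EC.1. Proofs of Results in Section 4.1

**Proof of Proposition 1.** (i) Fix $i$ and an ordered tuple of $T_i$ distinct indices. Let $M^\circ$ count the marks outside the tuple, so that $\mathbb EM^\circ\le\mu$. By Jensen's inequality, the tuple is drawn with probability

$$\prod_j\pi_{ij}\cdot\mathbb E\frac1{(M^\circ+1)\cdots(M^\circ+T_i)}\ge\Big(1-\frac{T_i^2}\mu\Big)\prod_j\frac{L_{ij}}{n_i}.$$

Independent draws from the weights $L_{ij}/n_i$ repeat an index with probability at most $bT_i^2/n$. The two sampling laws are thus within $CT^2/n$ in total variation.

(ii) Let $F(A)$ be the expected output given the marked set $A$. Suppose $A$ contains $M$ indices of sample $i$. For each such index $j$,

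$$|F(A)-F(A\setminus j)|\le\min(1,T_i/M).$$

If $M\ge2T_i$, this difference equals $\operatorname{Cov}(h,I_j)/(1-T_i/M)$, where $I_j$ indicates that $j$ is drawn. The covariance matrix of the $I_j$ has norm at most $T_i/M$. Hence the sum over $j$ of the squared differences is at most $T_i/M$. For any $M$, that sum is at most $T_i$.

Consider any array on the segment between $L$ and $L'$, again denoted $L$. It satisfies $\mathbb P(M<\mu/4)\lesssim1/\mu$. Put

$$g_{ij}=\mu\frac{\partial\tilde Z}{\partial\pi_{ij}}=\mu\,\mathbb E[F(A\cup j)-F(A\setminus j)].$$

The preceding bounds give $|g_{ij}|\lesssim T$ and

$$\hat P_i(L_ig_i^2)\le\mu\,\mathbb E\sum_{j\in A\text{ in sample }i}\big(F(A)-F(A\setminus j)\big)^2\lesssim T .$$

If $a>0$, then $\|g\|_{\hat P}^2\lesssim T$. If $a=0$, then $\hat P_i(L_i<1/2)\le4s$ gives $\|g\|_{\hat P}^2\lesssim T+T^2s$. The derivative of $\tilde Z$ in a direction $f$ is $\hat P(gf)$, so Cauchy–Schwarz completes the proof. ∎

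**Proof of Proposition 2.** Let $Q=LP$ attain $V$, and evaluate $L$ at the data. Given the mark counts, the marked observations are independent with laws $Q_i$. If all counts are at least $\mu/2$, then $F(A)$ is the conditional mean of an average of $\lfloor\mu/(2T)\rfloor$ independent runs. Thus

$$\mathbb E|\tilde Z(L)-V|\lesssim\sqrt{T/n}.$$

To restore feasibility, put $\bar L_i=\hat P_iL_i$ and

$$\delta=\max_i|\bar L_i-1|,\qquad \zeta=\Big(\sum_i\omega_i\hat P_i\phi(L_i)-\eta\Big)_+,\qquad s=\|L-1\|_{\hat P}^2 .$$

Assumption 2 gives $\mathbb Es\lesssim\eta$, and bounds each of $\mathbb E\delta^2$, $\mathbb E\zeta^2$ and $\operatorname{Var}s$ by $C\eta/n$. For a large constant $C_2$, set

$$\tau=\min\{1,\ \zeta/\eta+C_2\delta/\sqrt\eta\},\qquad L_i'=1+(1-\tau)(L_i-\bar L_i).$$

The array $L'$ has sample means one, and it is clearly feasible if $\tau\in\{0,1\}$. Otherwise $L_i'=(1-\tau)L_i+\tau\ell_i$, where $\ell_i$ is a constant with $|\ell_i-1|\le\delta/\tau\le\sqrt\eta/C_2$. So $L'$ has entries in $[a,b]$. By convexity its divergence is at most

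$$(1-\tau)(\eta+\zeta)+c_2\delta^2/\tau\le\eta-C_2\delta\sqrt\eta+c_2\delta\sqrt\eta/C_2\le\eta .$$

We have $\|L'-1\|_{\hat P}^2\le s$, $\|L-L'\|_{\hat P}\lesssim\tau\sqrt s+\delta$ and $\mathbb E\tau^2\lesssim1/(n\eta)$. Also $\mathbb E[\tau s]\le\mathbb E\tau\,\mathbb Es+\mathbb E|s-\mathbb Es|$. Therefore

$$\mathbb E[\tau\sqrt s+\delta]\lesssim n^{-1/2},\qquad \mathbb E[\tau s+\delta\sqrt s]\lesssim\sqrt{\eta/n}.$$

Since $\mathbb P(\delta>1/2)\lesssim1/n$, Proposition 1(ii) gives $\mathbb E|\tilde Z(L')-\tilde Z(L)|\lesssim\Delta$. ∎

### EC.2. Proof of the Result in Section 4.2

**Proof of Proposition 3.** For each input, list the first-labeled observations in random order, followed by the second-labeled ones in random order. The two labels are equally likely for every observation. Hence, given the counts, the joint law of the lists is invariant under permutations within each list.

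Compare this experiment with the one that uses $L\equiv1$. In the latter, given the counts, the lists are independent and i.i.d. from the $P_i$. Bounding relative entropy by the $\chi^2$ divergence for each label shows that the relative entropy between the experiments is at most

$$C\mu\,\mathbb E\|L-1\|_{\hat P}^2\lesssim n\eta .$$

Let $K=2\lfloor\mu/(8T)\rfloor\asymp n/T$. On $E$, cut $2K$ runs $Y^1,\dots,Y^{2K}$ from the beginnings of the lists. These use only first-labeled observations. Let $\mathcal F_r$ be generated by the counts and the first $r$ runs. Let $\Gamma_r$ be the law of $Y^{r+1}$ given $\mathcal F_r$, with slot marginals $q_r$. Put

$$H_r=\mathbb E[\mathbf 1_E\mathrm{KL}(\Gamma_r\|P^T)],\qquad e_r=\mathbb E[\mathbf 1_E\mathrm{KL}(q_r^T\|P^T)].$$

Data processing and the chain rule give $\sum_{r<2K}H_r\lesssim n\eta$. Moreover,

$$H_r-e_r=\mathbb E[\mathbf 1_E\mathrm{KL}(\Gamma_r\|q_r^T)]\ge0 .$$

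We claim that $H_r\le e_{r+1}$ for $r\le2K-2$. Expand $H_r$ slot by slot using the chain rule. In each term, exchangeability lets us replace the current slot of $Y^{r+1}$ by the same slot of $Y^{r+2}$. Enlarging the conditioning to $\mathcal F_{r+1}$ can only increase the expected relative entropy, which proves the claim.

Thus $e_r$ is nondecreasing, $e_K\lesssim n\eta/K$, and

$$\sum_{r=K/2}^{K-1}(H_r-e_r)\le e_K .$$

Some deterministic $r\in[K/2,K)$ therefore has $H_r-e_r\lesssim n\eta/K^2$ and $e_r\lesssim n\eta/K$. Take $\mathcal F=\mathcal F_r$ and $\Gamma=\Gamma_r$.

Exchangeability gives $q_r=\mathbb E[\tilde Q\mid\mathcal F]$ on $E$, and $\mathbb E[\mathbf 1_E\Gamma h]=\mathbb E[\mathbf 1_Eh(Y^1)]$. The last quantity is within $\mathbb P(E^c)$ of $\mathbb E\tilde Z(L)$. ∎

### EC.3. Proofs of Results in Section 4.3

**Proof of Proposition 4.** Give densities the weak topology of $L^1(P)$. A set of the form $\{q:\mathrm{KL}(q^T\|P^T)\le H\}$ is uniformly integrable, and is compact and metrizable in this topology. It contains the closed convex set $\mathcal U_\eta(P)$ when $H$ is large.

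On such a set, $q\mapsto q^Tf$ is continuous when $f$ is a product of bounded functions of single slots. By $L^1$ approximation and uniform integrability, it is continuous for every bounded measurable $f$. Consequently $Z$ is continuous, and $G_{q,Q}$ is continuous in $(q,Q)$ both pointwise and in $L^2(P)$.

Apply Fan's inequality on $\mathcal U_\eta(P)$ to $f(Q,Q')=(Q'-Q)G_{q,Q}$. It yields $Q$ with $QG_{q,Q}=S_P(G_{q,Q})$. ∎

**Proof of Proposition 5.** Write $Q=LP$ and decompose

$$(1-s)q_i+sQ_i=s\theta P_i+(1-s\theta)\nu_{s,i},\qquad \nu_{s,i}=\frac{(1-s)q_i+s(L_i-\theta)P_i}{1-s\theta}. \tag{2}$$

The signed measure $\nu_{s,i}$ is dominated in absolute value by the measure obtained on replacing $L_i-\theta$ with $|L_i-\theta|$. That measure has mass at most $1+4P_i(\theta-L_i)_+$. The excess over one vanishes if $a>0$. If $a=0$, it is at most $16\theta P_i(L_i-1)^2\lesssim1/T$.

After normalization, the dominating measure is a mixture of $q_i$ and $R_i\propto|L_i-\theta|P_i$, where

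$$\mathrm{KL}(R_i\|P_i)\le\chi^2(R_i\|P_i)\le4\operatorname{Var}_{P_i}L_i\lesssim\eta .$$

So the product of the $\nu_{s,i}$ over any set of slots is dominated by $C_0\bar\nu$. Here $C_0$ is a constant, and $\bar\nu$ is a probability measure whose relative entropy with respect to the corresponding product of the $P_i$ is at most

$$\mathrm{KL}(q^T\|P^T)+CT\eta. \tag{3}$$

Fix $i$ and distinguish its first slot. Draw $s$ uniformly from $[0,1]$. Put every other slot in a set $A$ independently with probability $s\theta$, and let $k$ count the slots of input $i$ in $A$. For values $y$ of the remaining slots, define $g_{i,A,y}(x)$ as follows: set the distinguished slot to $x$, integrate the slots of $A$ under $P$, multiply by $T_i$, and center under $P_i$.

Given $y$, the function $h$ is symmetric in $k+1$ i.i.d. slots of input $i$, whose first-order projections are orthogonal. Hence

$$|g_{i,A,y}|\le T_i,\qquad P_ig_{i,A,y}^2\le T_i^2/(k+1). \tag{4}$$

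Given $s$, the variable $k$ is binomial with parameters $T_i-1$ and $s\theta$, so

$$\mathbb E(k+1)^{-1/2}\le\int_0^1(T_is\theta)^{-1/2}ds=2(T_i\theta)^{-1/2}. \tag{5}$$

By (2), the $i$th component of $G_{q,Q}$ is $\mathbb E_{s,A}\int g_{i,A,y}\,\nu_s(dy)$, where $\nu_s$ denotes the product over the remaining slots. Now (4), (5) and Minkowski's inequality give $\|G\|_P\lesssim B$.

Put $t_{i,A}=\sqrt{nd(k+1)}/T_i$. By (5), $\sum_i\mathbb E\,t_{i,A}^{-1}\lesssim\sqrt{T/(\theta nd)}\lesssim\Delta/d$. Define

$$\Lambda(\xi)=\sum_i\mathbb E_A\Big[t_{i,A}^{-1}\log\int\exp\big(C_0t_{i,A}|\xi_ig_{i,A,y}|\big)P(dy)\Big],\qquad \Pi(G)=\sup_\xi\{\xi G-\Lambda(\xi)\}.$$

The supremum is over all finitely supported signed tuples. The law of $A$ does not depend on $q$ or $Q$, so neither does $\Lambda$. Taking $\xi=0$ shows $\Pi\ge0$. The entropy inequality and (3) give the stated upper bound on $\Pi$.

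Finally, $\sup_G\{\xi G-\Pi(G)\}\le\Lambda(\xi)$. Since $t_{i,A}T_i\le\sqrt{ndT}$ is a small multiple of $n$, condition (1) applies. Jensen's inequality and (4) give

$$\mathbb E\Lambda(\xi)\le\sum_i\mathbb E\,t_{i,A}^{-1}(\log2+Cd)\lesssim\Delta.\qquad∎$$

### EC.4. Proof of the Result in Section 4.4

Extend the samples to infinite i.i.d. sequences. Let $R_k$ be the tuple of empirical distributions of the first $2^kn_i$ observations. With independent standard normal variables $\gamma_{ij}$, put

$$\xi_i^{(k)}=2^{-k/2}n_i^{-1}\sum_{j\le2^kn_i}\gamma_{ij}\delta_{X_{ij}}.$$

**Lemma EC.1.** *The tuples $\xi^{(k)}$ and $\mathbf 1_E(\tilde Q-w)$ are regular, uniformly in $k$.*

**Proof.** Given the observations, the Gaussian moment generating function gives

$$\mathbb E\exp(t|\xi_i^{(k)}g|)\le2\exp(Ct^2R_{k,i}g^2/n). \tag{6}$$

Let $I_{ij}$ indicate the second label. Since $\sum_j\pi_{ij}(g(X_{ij})-w_ig)=0$,

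$$\mathbf 1_E|(\tilde Q_i-w_i)g|\le\frac2\mu\Big|\sum_j(I_{ij}-\pi_{ij})\big(g(X_{ij})-w_ig\big)\Big| .$$

Using $e^x\le1+x+x^2$ for $|x|\le1$ and $w_i\le b\hat P_i$, we obtain the bound in (6), with $k=0$, for this tuple whenever $t\|g\|_\infty\le cn$.

Now integrate (6) over the observations. Each contributes at most one to the exponent when $t\|g\|_\infty\le cn$. The inequality $e^x\le1+2x$ on $[0,1]$ then gives (1). ∎

**Proof of Proposition 6.** The value of the linear problem is a concave function of the right-hand sides of its $m+1$ constraints. It is finite near the given right-hand sides, because $a<1<b$ and $\eta>0$. A supergradient there gives strong duality with attainment.

Since $P_iG_i=0$, we have $S_P(G)\lesssim B\sqrt\eta$. Choosing $\ell=1$ in each $\psi$ gives $D_P(G,z)\ge\lambda\eta$. Choosing $\ell=1\pm c\sqrt\eta$ for input $i$ instead gives $D_P(G,z)\ge c\sqrt\eta\,|\kappa_i|$. So all minimizers lie in $\mathcal Z$.

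By monotone convergence, it suffices to prove the last assertion for a finite subfamily of $\mathcal G$. Fix $k\ge0$, and let $z(G)$ minimize $D_{R_{k+1}}(G,\cdot)$ over $\mathcal Z$. Write $\Psi_G=\Psi_{G,z(G)}$. Then

$$S_{R_k}(G)-S_{R_{k+1}}(G)\le(R_k-R_{k+1})\Psi_G. \tag{7}$$

We first bound the increments of $\Psi_G$. Let $z(G)=(\lambda,\kappa)$ and $z(G')=(\lambda',\kappa')$, with $\lambda\le\lambda'$. The function $f=\Psi_{G,(\lambda,\kappa)}-\Psi_{G,(\lambda',\kappa)}$ lies between $0$ and $C(\lambda'-\lambda)$. Optimality of $z(G)$ gives $R_{k+1}f\le\eta(\lambda'-\lambda)$. Hence $R_{k+1}f^2\lesssim\eta(\lambda'-\lambda)^2$. As $\psi$ is $b$-Lipschitz in its first argument,

$$R_{k+1,i}(\Psi_{G,i}-\Psi_{G',i})^2\lesssim R_{k+1,i}(G_i-G_i')^2+|\kappa-\kappa'|^2+\eta(\lambda-\lambda')^2. \tag{8}$$

Pair the two halves of each doubled sample. Swapping a pair leaves $R_{k+1}$, and hence $z(G)$, unchanged. We may thus insert independent random signs in the paired differences in (7). By Jensen's inequality, we may then replace the signs by normal variables times $\sqrt{\pi/2}$.

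Choose $\epsilon_k\propto2^{-k/2}$ with $\sum_k\epsilon_k=1$. By (8) and the Sudakov–Fernique inequality, applied given the observations,

$$
\begin{aligned}
&\mathbb E\max_G\{S_{R_k}(G)-S_{R_{k+1}}(G)-\epsilon_k\Pi(G)\}\\
&\qquad\le\epsilon_k\,\mathbb E\max_G\{C\xi^{(k+1)}G-\Pi(G)\}+\frac{C\epsilon_k}{\sqrt n}\,\mathbb E\max_{z\in\mathcal Z}\Big\{\gamma_0\sqrt\eta\,\lambda+\sum_i\gamma_i\kappa_i\Big\},
\end{aligned}
$$

where $\gamma_0,\dots,\gamma_m$ are further independent standard normal variables. Proposition 5 and Lemma EC.1 bound this by $C\epsilon_k(\Delta+B/\sqrt n)\lesssim\epsilon_k\Delta$.

Sum over $k$. The remaining term $\mathbb E\max_G(S_{R_k}(G)-S_P(G))_+$ tends to zero, by the law of large numbers at the population minimizers. ∎

### EC.5. Proof of the Result in Section 4.5

In this section constants may depend on all quantities fixed in Theorem 3, including $\alpha$. The first two lemmas in the appendix of Lam and Qian (2017) show that every $v\in\mathcal V_\alpha$ satisfies

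$$n_iv_{ij}\le C,\qquad \sum_{i,j}(n_iv_{ij}-1)^2\le C. \tag{9}$$

**Proof of Proposition 7.** Put $\mathcal R(v)=V_\eta(v)-V-(v-P)\Psi^*$.

*Step one: the multipliers.* Choose $\epsilon>0$ so that the sets $A_i=\{a+\epsilon\le L_i^*\le b-\epsilon\}$ retain the last two properties in Assumption 3. First-order optimality gives $Q^*G^*=S_P(G^*)$. So for any dual minimizer, $L^*$ attains the maximum defining $\psi$ almost surely, and

$$G_i^*=\kappa_i+\lambda\omega_i\phi'(L_i^*)\quad\text{on }A_i .$$

Assumption 3 makes the solution $z^*=(\lambda^*,\kappa^*)$ of these equations unique.

*Step two: $\mathbb E\sup_v\mathcal R(v)_-=O(1/n)$.* For $1\le k\le m$, let $f^k$ equal $\mathbf 1_{A_k}$ on input $k$ and zero on the others. Let $f_i^0$ equal $\phi'(L_i^*)-P_i[\phi'(L_i^*)\mid A_i]$ on $A_i$ and zero elsewhere. Put $L^u=L^*+\sum_{k=0}^mu_kf^k$.

Under the baseline $P$, the Jacobian of the $m+1$ constraints at $u=0$ is triangular with a positive diagonal. Replacing $P$ by $v$ changes their values and this Jacobian by at most a random variable $\zeta_n$, uniformly in $v$. By (9), we may take $\mathbb E\zeta_n^2=O(1/n)$. The second derivatives in $u$ are uniformly bounded near zero. The inverse function theorem therefore gives, outside an event of probability $O(1/n)$, a vector $u=u(v)$ with $|u|\le C\zeta_n$ for which $L^uv$ is feasible and meets all $m+1$ constraints with equality.

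By step one,

$$(L^uv)G^*=\lambda^*\eta+\sum_i\kappa_i^*+v\Psi^*+O(|u|^2),\qquad Q^*G^*=\lambda^*\eta+\sum_i\kappa_i^*+P\Psi^* .$$

Write $L^uv=Q^*+W+f\hat P$, where $W=L^*\hat P-Q^*$ and $\|f\|_{\hat P}\le C(\zeta_n+n^{-1/2})$. Expand $Z(L^uv)$ over the slots. The terms of degree at most one in $W$ and $f\hat P$ sum to $V+(L^uv-Q^*)G^*$. The others are of three kinds.

* A term with at least two factors $f\hat P$ is $O(\|f\|_{\hat P}^2)$.
* A term with $k\ge2$ factors $W$ and no factor $f\hat P$ has second moment $O(n^{-k})$. Indeed, in the expanded square, every summand with an unrepeated observation index has mean zero.
* A term with one factor $f\hat P$ and at least one factor $W$ is at most $\|f\|_{\hat P}\|g\|_{\hat P}$, where $g$ integrates out the other slots. The same count gives $\mathbb E\|g\|_{\hat P}^2=O(1/n)$.

Each has expected supremum $O(1/n)$, which proves step two.

It remains to show $\mathbb E\mathcal R(v)\le o(n^{-1/2})$ for any measurable choices $v=v_n$. Applying this to near-maximizers of $\mathcal R$, together with step two, proves the proposition.

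Let $w$ attain $V_\eta(v)$. By (9), Propositions 1(i) and 3 and Lemma EC.1 apply to $w$, with a larger constant in place of $b$. Hence $\mathbb EV_\eta(v)=\mathbb E\Gamma h+O(1/n)$. Here and below, expectations involving this construction are restricted to $E$.

*Step three: $\mathbb E|\Gamma h-Z(q)|=o(n^{-1/2})$.* Fix $\delta\in(0,1/2)$. Choose finite partitions of the input spaces such that $h=h^\circ+h'$ with $P^Th'^2\le\delta$, where $h^\circ$ is the conditional mean of $h$ given the cells. For $0\le f\le1$, the entropy inequality gives

$$\nu f\le\frac{\mathrm{KL}(\nu\|R)+\log(1+Rf/\delta)}{\log(1/\delta)}. \tag{10}$$

The squared Hellinger distance is at most the relative entropy, so

$$|(\Gamma-q^T)h'|^2\le2\,\mathrm{KL}(\Gamma\|q^T)\,\big(\Gamma h'^2+q^Th'^2\big).$$

Proposition 3, (10) and Cauchy–Schwarz give $\mathbb E|(\Gamma-q^T)h'|\le C(n\log(1/\delta))^{-1/2}$.

The performance $Z^\circ$ of $h^\circ$ is a polynomial in the cell probabilities. Exchangeability gives $\Gamma h^\circ=\mathbb E[Z^\circ(\tilde Q)\mid\mathcal F]+O(1/n)$. Since $r\ge K/2$, the cell frequencies of $\tilde Q$ are within $O(n^{-1/2})$, in $L^2$, of those in $Y^1,\dots,Y^r$. Their conditional variances given $\mathcal F$ therefore have mean $O(1/n)$. A Taylor expansion at $q$ gives $\mathbb E|\Gamma h^\circ-Z^\circ(q)|\le C_\delta/n$. Let $n\to\infty$ and then $\delta\to0$.

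*Step four: localization.* Take $Q$ and $G$ from Proposition 4, and let $z$ minimize $D_P(G,\cdot)$. By Proposition 3, the laws of $q$ are tight in the topology of Section EC.3. For each fixed bounded $f$, weak duality and the law of large numbers give

$$qf=\mathbb E[\tilde Qf\mid\mathcal F]\le\max_{Q'\in\mathcal U_\eta(P)}Q'f+o_p(1).$$

The set $\mathcal U_\eta(P)$ is an intersection of countably many such half-spaces, so every limit law of $q$ is carried by it. Steps two and three give $\liminf\mathbb EZ(q)\ge V$. Uniqueness of $Q^*$ then forces $q\to Q^*$ in probability.

Next, $Z(q)-Z(Q)\le(q-Q^*)G\to0$ in probability, by continuity and compactness. Hence $Q\to Q^*$, $G\to G^*$ in $L^2(P)$, and $z\to z^*$, all in probability.

Split $G=G^\circ+G'$ according to $h=h^\circ+h'$, and split $G^*$ likewise. For fixed $\delta$, the bounded variable $\rho=\|G^\circ-G^{*\circ}\|_\infty+|z-z^*|$ satisfies $\mathbb E\rho^2\to0$.

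*Step five: the upper bound.* Put $\Psi=\Psi_{G,z}$. Weak duality gives $wG\le S_P(G)+(v-P)\Psi$. With Proposition 4 and step three, this yields

$$
\begin{aligned}
\mathbb E\mathcal R(v)\le{}&\mathbb E(\tilde Q-w)G^*+\mathbb E(\tilde Q-w)(G-G^*)\\
&+\mathbb E(\hat P-P)(\Psi-\Psi^*)+\mathbb E(v-\hat P)(\Psi-\Psi^*)+o(n^{-1/2}).
\end{aligned}\tag{11}
$$

The first term is $O(1/n)$, by Proposition 1(i) for a single draw.

For the others, let $g_{i,y}$ be $T_ih'$ as a function of the first slot of input $i$, centered under $P_i$, with the other slots set to $y$. Each $G_i'$ is a mixture of these functions. Its mixing law has relative entropy at most $H=C+\mathrm{KL}(q^T\|P^T)$, and the same bound holds for $G_i^{*\prime}$.

Fix $\beta>1$ and put $t=\beta\sqrt n$. The entropy inequality gives

$$|\xi(G'-G^{*\prime})|\le\frac{CH}t+\frac2t\sum_i\log\int e^{t|\xi_ig_{i,y}|}P(dy). \tag{12}$$

The quantities $P_ig_{i,y}^2$ are bounded and have mean $O(\delta)$. So if $\xi$ is regular and $\delta$ is small enough in terms of $\beta$, the last term of (12) has mean at most $C/t$ for large $n$. Regularity also gives

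$$|\xi(G^\circ-G^{*\circ})|\le\rho N_\xi,\qquad \mathbb EN_\xi^2\le C_\delta/n, \tag{13}$$

where $N_\xi$ is the sum of the absolute cell masses of $\xi$. Thus the second term of (11) is at most $C/t+o(n^{-1/2})$.

For the third term, subtract the penalty $CH/t+\beta'\rho^2/\sqrt n$, with $\beta'>0$, and take a supremum over all deterministic $(q,Q,z)$ with $z\in\mathcal Z$. The function $\psi$ is jointly Lipschitz. Symmetrization and Sudakov–Fernique therefore bound the expected supremum by

$$\mathbb E\sup\Big\{C\xi^{(0)}(G-G^*)+\frac{C\,\gamma\cdot(z-z^*)}{\sqrt n}-\frac{CH}t-\frac{\beta'\rho^2}{\sqrt n}\Big\}\le\frac Ct+\frac{C_\delta}{\beta'\sqrt n},$$

where $\gamma$ is a standard normal vector. The last inequality uses (12), (13) and maximization of a quadratic in $\rho$. At the random $(q,Q,z)$, the penalty has mean at most $C/t+o(n^{-1/2})$. Since $\beta'$ is arbitrary, the third term is also at most $C/t+o(n^{-1/2})$.

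By (9), the fourth term is at most $Cn^{-1/2}\mathbb E\|\Psi-\Psi^*\|_{\hat P}$, and

$$\|\Psi-\Psi^*\|_{\hat P}^2\le C\big(\rho^2+\|G'\|_{\hat P}^2+\|G^{*\prime}\|_{\hat P}^2\big).$$

Apply Jensen's inequality and then (10) with $f(y)=\hat P_ig_{i,y}^2/T^2$. The last two terms have mean at most $C/\log(1/\delta)$.

Altogether,

$$\limsup\sqrt n\,\mathbb E\mathcal R(v)\le C/\beta+C(\log(1/\delta))^{-1/2}.$$

Let $\delta\to0$ and then $\beta\to\infty$. ∎

### EC.6. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Apply Proposition 3 to the maximizer in Algorithm 2. Pinsker's inequality gives

$$\mathbb E\tilde V\le\mathbb E[\mathbf 1_EZ(q)]+CT\sqrt{\eta/n}+C/n .$$

Take the $\mathcal F$-measurable $G$ of Proposition 4. Weak duality gives $wG\le S_{\hat P}(G)$. Hence, on $E$,

$$Z(q)-V\le qG-S_P(G)\le\mathbb E\big[(\tilde Q-w)G+S_{\hat P}(G)-S_P(G)\,\big|\,\mathcal F\big].$$

Propositions 5 and 6 and Lemma EC.1 now give

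$$\mathbb E[\mathbf 1_E(Z(q)-V)]\le C\Delta+2\,\mathbb E[\mathbf 1_E\Pi(G)]\lesssim\Delta,$$

where the last step uses Proposition 3. Thus $\mathbb E\tilde V-V\lesssim\Delta$. The identity $|x|=x+2(-x)_+$ and Proposition 2 prove the first bound. Proposition 1(i) gives $|\hat V-\tilde V|\lesssim T^2/n$, and hence the second. ∎

**Proof of Theorem 2.** Let $h$ use only the input with the largest $T_i$. This changes $T$ and $\eta$ by constant factors, so we may assume $m=1$.

Let $P^0$ make the coordinates of $\{0,1\}^J$ independent Bernoulli$(p)$ variables. Let $P^k$ lower the mean of coordinate $k$ to $p-\epsilon$. Then

$$\chi^2\Big(\frac1J\sum_k(P^k)^{\otimes n}\,\Big\|\,(P^0)^{\otimes n}\Big)=\frac{\big(1+\epsilon^2/(p(1-p))\big)^n-1}J .$$

This is at most one if

$$n\epsilon^2\le p(1-p)\log(1+J). \tag{14}$$

The total variation distance is then at most $1/2$. So if $V_\eta(P^k)-V_\eta(P^0)\ge g$ for all $k$, every estimator has worst-case risk at least $g/8$.

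Let $u_*$ be the least mean in $\mathcal U_\eta(\mathrm{Bernoulli}(p))$. By Jensen's inequality, every coordinate has mean at least $u_*$ under every $Q\in\mathcal U_\eta(P^0)$. Say that a coordinate *passes* on a block of $t$ variates if it shows at most $j_0$ ones. Its passing probability at mean $u$ is the decreasing function $F(u)=\mathbb P(\mathrm{Bin}(t,u)\le j_0)$.

First suppose $T\eta\ge C_3$, a large constant. Use four blocks of length $t=\lfloor T/4\rfloor$. Select the first coordinate that passes on block 1, and let $I_2,I_3,I_4$ indicate whether it passes on the other blocks. Set

$$2h-1=(I_2-F(p))(I_3-F(p))(I_4-F(u_*)),$$

with $h=1/2$ if nothing is selected. If $Q$ has coordinate means $u_k$, then

$$2Z(Q)-1=\sum_k\mathbb P_Q(k\text{ is selected})\,\big(F(u_k)-F(p)\big)^2\big(F(u_k)-F(u_*)\big).$$

Every term is nonpositive on $\mathcal U_\eta(P^0)$, and all vanish at $P^0$. Hence $V_\eta(P^0)=1/2$.

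The parameter choices below have $F(u_*)\ge c$ and $F(p)\le e^{-cT\eta}$. They also make a mean of at most $u_*-c\epsilon$ feasible for coordinate $k$ under the baseline $P^k$, with the other coordinates unchanged. Choose $J$ with $\log J\asymp T\eta$ and $JF(p)\le1/2$. Coordinate $k$ is then selected with probability bounded below, and the other coordinates contribute zero. Thus

$$V_\eta(P^k)-V_\eta(P^0)\gtrsim F(u_*-c\epsilon)-F(u_*). \tag{15}$$

*Choice A (any $a$).* Take $p=1/2$ and $j_0=\lfloor tu_*\rfloor$. For small $\eta_0$ we have $u_*=1/2-\rho$, with $\rho\asymp\sqrt\eta$ and $\rho\le1/4$. Standard binomial bounds give $F(u_*)\ge c$ and $F(p)\le e^{-2t\rho^2}$.

If $\epsilon\le2\rho$, the likelihood ratios that move the mean from $p-\epsilon$ to $u_*-\epsilon/2$ are no farther from one than $1-2\rho$ and $1+2\rho$. To verify the divergence constraint with the changed baseline probabilities, write

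$$\mathcal D(p,u)=p\,\phi(u/p)+(1-p)\,\phi\Big(\frac{1-u}{1-p}\Big).$$

Convexity and $\phi(1)=0$ give $\phi(1+sx)\le s\phi(1+x)$ for $0\le s\le1$. Applying this to both ratios yields

$$\mathcal D(p-\epsilon,u_*-\epsilon/2)\le\frac{\rho-\epsilon/2}{2\rho}\big(\phi(1-2\rho)+\phi(1+2\rho)\big)\le\eta .$$

If $\epsilon>2\rho$, the baseline mean is already below $u_*-\epsilon/2$.

By Stirling's formula, $-F'(u)=t\,\mathbb P(\mathrm{Bin}(t-1,u)=j_0)\gtrsim\sqrt t$ when $|u-u_*|\le c/\sqrt t$. Take $\epsilon=c\min\{T^{-1/2},\sqrt{\log(1+J)/n}\}$. Then (14) holds, and the gap in (15) is at least $c\min\{1,T\sqrt{\eta/n}\}$. This is the required order when $a>0$.

*Choice B ($a=0$).* Take $j_0=0$. We have $\mathcal D(p,u)\asymp p$ when $2u\le p$ and $p$ is small. By continuity, there is $p\asymp\eta$ with $p\ge4/t$ and $\mathcal D(p,1/t)=\eta$. The cap $b$ is inactive for small $\eta_0$, so $u_*=1/t$. Moreover, $F(u_*)\ge1/4$, $F(p)\le e^{-tp}$, and $-F'\ge t/4$ on $[0,1/t]$.

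In the region $2u\le p$, convexity gives $\partial_p\mathcal D\ge\phi(u/p)\ge c_1/4$ almost everywhere. The Lipschitz condition gives $|\partial_u\mathcal D|\le C$. Hence $\mathcal D(p-\epsilon,u_*-c\epsilon)\le\eta$ for $\epsilon\le1/t$.

Take $\epsilon=c\min\{1/T,\sqrt{p\log(1+J)/n}\}$. Then (14) holds, and the gap in (15) is at least $c\min\{1,T^{3/2}\eta/\sqrt n\}$, as required.

Finally, suppose $T\eta<C_3$, so that $\Delta\asymp\sqrt{T/n}$. Use Choice A with $J=1$ and $t=T$, and let $h$ indicate that the coordinate passes. Then $V_\eta(P^0)=F(u_*)$ and $V_\eta(P^1)\ge F(u_*-\epsilon/2)$. The gap is at least $c\min\{1,\sqrt{T/n}\}$. ∎

**Proof of Theorem 3.** Proposition 7 at $v=\hat P$ gives $\hat V-V=(\hat P-P)\Psi^*+o_p(n^{-1/2})$. The central limit theorem proves the first assertion.

Proposition 4 of Lam and Qian (2017) applies to independent samples of comparable sizes with finite variances, not all zero. For the observations $\Psi_i^*(X_{ij})$, it states that the minimum and maximum of $v\Psi^*$ over $\mathcal V_\alpha$ equal

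$$\hat P\Psi^*\mp z_{1-\alpha/2}\sigma_n+o_p(n^{-1/2}).$$

Proposition 7 transfers these expansions to $\mathscr L$ and $\mathscr U$. Slutsky's theorem gives the coverage. ∎

## References

Alon N, Fernandez de la Vega W, Kannan R, Karpinski M (2003) Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67.

Bei X, Wu W (2026) The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.

Bender I, Krauthgamer R (2026) Optimal sample complexity for Max-Cut. arXiv:2611.03205.

Berta M, Gavalakis L, Kontoyiannis I (2024) A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

Brandão FGSL, Harrow AW (2017) Quantum de Finetti theorems under local measurements with applications. *Comm. Math. Phys.* 353.

Chatterjee S (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Duchi J, Glynn P, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* 46.

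Duchi J, Namkoong H (2021) Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.

Fan K (1972) A minimax inequality and applications. *Inequalities III* (Academic Press).

Ghosh S, Lam H (2019) Robust analysis in stochastic simulation: Computation and performance guarantees. *Oper. Res.* 67.

Glasserman P, Xu X (2014) Robust risk measurement and model risk. *Quant. Finance* 14.

He S (2026) Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

Jain V, Koehler F, Mossel E (2018) The vertex sample complexity of free energy is polynomial. arXiv:1802.06129.

Lam H (2016) Robust sensitivity analysis for stochastic systems. *Math. Oper. Res.* 41.

Lam H, Qian H (2017) Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

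Owen AB (2001) *Empirical Likelihood* (Chapman & Hall/CRC).

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.
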